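\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\title{Exactly Insensitive Sequential Scheduling in Computer Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a cluster with Poisson arrivals and an arbitrary graph of compatibilities between jobs and servers.
Each server works on one job at a time, and servers can be pooled and preempted at no cost.
Bonald and Comte showed that FCFS service yields the stationary distribution of balanced fairness
when job sizes are exponential with a common mean.
We give a local rule of random priorities which yields exactly this distribution
for independent job sizes with arbitrary, class-dependent distributions of finite mean,
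throughout the stability region.
The rule uses neither the job sizes nor the traffic parameters, and needs no timers.
For phase-type sizes and loads in the same region, we also prove that the original algorithm of Bonald and Comte
is stable when its interruption rate $\kappa$ is large,
with a stationary distribution within $O(\kappa^{-1/2})$ of that of balanced fairness in total variation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The sizes of the jobs submitted to a computer cluster are highly variable, and their distribution is seldom known.
It is therefore desirable to share the servers in an \emph{insensitive} way,
so that the stationary number of jobs depends on the traffic only through the mean loads.
Balanced fairness \cite{BP03} has this property under Poisson arrivals \cite{BP02,Z07},
and its performance in server pools is given by explicit recursions \cite{SV15,BCM17}.
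It is an ideal allocation, however. Each server must split its capacity among several jobs,
in proportions that depend on the state of the whole cluster.

Bonald and Comte \cite{BC17} addressed the problem of obtaining this allocation
with \emph{sequential} servers, which work on one job at a time.
They studied FCFS service with exponential job sizes of common mean.
Their Theorem 1 gives the stability region, and their Theorem 2 shows that
the stationary distribution of the numbers of jobs and the average service rates are those of balanced fairness.
For other size distributions, they proposed to interrupt the jobs at random and to send them to the end of the queue.
They observed by simulation that the sensitivity decreases as the interruptions become more frequent,
and left the analysis of this effect open.

The correspondence with balanced fairness has since been extended
to all Order Independent (OI) queues \cite{BKK95} by Comte \cite{C19b},
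and to pass-and-swap queues by Comte, Dorsman and Gardner \cite{CDG26}.
It has also been combined with dynamic load balancing \cite{C19a}.
In these works, the exact results on sequential servers with arbitrary compatibilities assume exponential sizes.
For instance, Comte and Dorsman \cite[Example 3]{CD21} emulate preemptive LCFS by a pass-and-swap queue,
and point out that their construction does not account for its insensitivity.

Our main contribution is to remove the exponential assumption, without any approximation or limit.
It suffices to change one step of the algorithm of \cite{BC17}: the position given to a new job.
Each compatible server adds an exponential variable to the priority of the job it is serving,
and the new job takes the smallest of these numbers as its own priority.
We show in Theorems \ref{theo:main} and \ref{theo:average} that, with this rule,
the conclusions of both theorems of \cite{BC17} hold for Poisson arrivals and independent job sizes
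with arbitrary, class-dependent distributions of finite mean.
This is true for every rate of random interruptions, including zero.
In that case, a server leaves an unfinished job only when a compatible job arrives.
We know of no earlier sequential scheduler that is exactly insensitive on an arbitrary graph of compatibilities.

Our second contribution concerns the unmodified algorithm.
For phase-type sizes and loads in the stability region,
Theorem \ref{theo:tail} shows that it is stable when the interruption rate $\kappa$ is large enough,
and that its stationary distribution is within $O(\kappa^{-1/2})$ of the balanced fair one.
This gives a quantitative answer to the question of \cite{BC17},
for a family that contains the three distributions simulated there.

Several ideas come from earlier work.
That insensitivity follows when jobs enter each position at the rate at which they leave it
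is the principle of station balance \cite{CHT77}, symmetric queues \cite{K79} and job-local balance \cite{HD83}.
Zachary \cite{Z07} gives a direct treatment of this principle for general distributions.
We apply it to the product form of OI queues \cite{BKK95,G15},
and what is new is the resulting discipline and its local form.
For a single server, this discipline is preemptive LCFS or, with interruptions,
a continuous-time version of the round-robin queue of Daduna and Schassberger \cite{DS81},
in which a new job is served first.
The minimum that defines our priorities has the same form as the response time of a redundant request under FCFS \cite{G17}.
The proof of Theorem \ref{theo:tail} bounds a Dirichlet form by an entropy production,
as is classical for particle systems \cite{GPV88}.

Section \ref{sec:model} defines the queue and states the main theorem.
Section \ref{sec:average} derives the average service rates and the mean delays,
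and Section \ref{sec:algo} discusses the implementation.
The original algorithm is the subject of Section \ref{sec:tail}, and Section \ref{sec:ccl} lists some open questions.

\section{A multi-server queue with random priorities}
\label{sec:model}

There are $S$ servers, with capacities $C_1,\ldots,C_S > 0$, and $N$ classes of jobs.
Class $i$ has a non-empty set ${\cal S}_i$ of compatible servers.
Its jobs arrive as a Poisson process of rate $\lambda_i > 0$,
and their sizes have a distribution $F_i$ on $(0,\infty)$ with finite mean $\sigma_i$.
All arrival processes and sizes are independent.
We write $\rho_i = \lambda_i \sigma_i$ and $\lambda = \sum_i \lambda_i$.
The capacities of the servers working on the same job add up, and a preempted job keeps the work already done.

For a set $A$ of classes, let $\mu(A)$ be the total capacity of the servers in $\bigcup_{i \in A} {\cal S}_i$.
For a sequence $c = (c_1,\ldots,c_n)$ of classes, let $\mu(c) = \mu(\{c_1,\ldots,c_n\})$.
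We set $\mu_{\min} = \min_i \mu(\{i\}) > 0$.

\paragraph{Priorities}

A job is described by a tuple $j = (i,v,y,a)$, consisting of
its class $i$, its size $v$, its residual size $y \in (0,v]$ and its \emph{priority} $a \ge 0$.
The state $\xi$ is the finite set of jobs present, and $\xi + j$ is the state obtained by adding job $j$.
Let $M_s(\xi)$ be the highest priority of a job compatible with server $s$, with $M_s(\xi) = 0$ if there is none.
The discipline has one parameter $\kappa \ge 0$ and consists of three rules.
\begin{enumerate}
  \item Each server works on its compatible job of highest priority, if any.
  \item A class-$i$ job arriving in state $\xi$ receives the priority
  \begin{equation}
    \label{eq:rule}
    a = \min_{s \in {\cal S}_i} \left( M_s(\xi) + \frac{E_s}{C_s} \right),
  \end{equation}
  where the $E_s$ are fresh independent exponential variables with mean $1$.
  \item All priorities increase at speed $\kappa$.
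  A job served at rate $r$ is interrupted at rate $\kappa r$, and its priority is then reset to $0$.
\end{enumerate}
A job leaves when its residual size reaches $0$.
These rules define a Markov process $(X_t)_{t \ge 0}$.
Almost surely, it has finitely many jumps in finite time and the priorities are distinct.
The third rule is void when $\kappa = 0$.

We list the jobs by decreasing priority, $a_1 > \cdots > a_n$, and let $c = (c_1,\ldots,c_n)$ be their classes.
This order does not change between jumps, and the job in position $k$ is served at rate
$$
r_k(c) = \mu(c_1,\ldots,c_k) - \mu(c_1,\ldots,c_{k-1}).
$$
We also write $r_j(\xi)$ for the service rate of job $j$ in state $\xi$.
Replacing \eqref{eq:rule} by $a = 0$, with $\kappa > 0$, gives exactly the algorithm of \cite{BC17} with parameter $\theta = 1/\kappa$.

\paragraph{Stationary measure}

The analysis rests on the function $H(\xi) = \sum_s C_s M_s(\xi)$.
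Grouping the servers by the job they serve, we get, with $a_{n+1} = 0$,
\begin{equation}
  \label{eq:H}
  H(\xi) = \sum_{k=1}^n r_k(c)\, a_k = \sum_{k=1}^n \mu(c_1,\ldots,c_k)\, (a_k - a_{k+1}).
\end{equation}

\begin{lemma}
  \label{lem:density}
  The priority of a class-$i$ job arriving in state $\xi$ has the probability density
  \begin{equation}
    \label{eq:density}
    p_i(a \mid \xi) = r_j(\xi + j)\, e^{H(\xi) - H(\xi + j)}, \quad a > 0,
  \end{equation}
  where $j$ is any job of class $i$ and priority $a$.
\end{lemma}

\begin{proof}
  By \eqref{eq:rule}, the priority exceeds $a$ with probability
  $$
  \exp\Big( - \sum_{s \in {\cal S}_i} C_s \, (a - M_s(\xi))^+ \Big) = e^{H(\xi) - H(\xi + j)}.
  $$
  Except at finitely many points, the derivative of the sum with respect to $a$
  is the total capacity of the servers $s \in {\cal S}_i$ such that $M_s(\xi) < a$.
  This is $r_j(\xi + j)$.
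\end{proof}

Given a constant $\pi(\emptyset) > 0$, define a measure $\nu$ on the states as follows.
For each sequence $c$, on the domain where $a_1 > \cdots > a_n > 0$ and $0 < y_k < v_k$ for all $k$, let
\begin{equation}
  \label{eq:nu}
  \nu(d\xi) = w(\xi) \prod_{k=1}^n F_{c_k}(dv_k)\, dy_k\, da_k,
  \qquad
  w(\xi) = \pi(\emptyset)\, e^{-H(\xi)} \prod_{k=1}^n \lambda_{c_k}.
\end{equation}
Integrating over the sizes, the residual sizes and the gaps $a_k - a_{k+1}$,
we find by \eqref{eq:H} that the mass of the sequence $c$ is
\begin{equation}
  \label{eq:pi}
  \pi(c) = \pi(\emptyset) \prod_{k=1}^n \frac{\rho_{c_k}}{\mu(c_1,\ldots,c_k)}.
\end{equation}
This is the product form of the exponential FCFS queue \cite{BKK95,G15}.
By \cite[Theorem 1]{BC17}, the sum $\sum_c \pi(c)$ is finite if and only if
\begin{equation}
  \label{eq:stability}
  \sum_{i \in A} \rho_i < \mu(A) \quad \text{for every non-empty } A \subset \{1,\ldots,N\}.
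\end{equation}
When this holds, we choose $\pi(\emptyset)$ so that $\pi$ and $\nu$ are probability distributions.

\paragraph{Aggregate state}

Let $|c| \in \N^N$ count the jobs of each class in $c$. Under $\pi$, this vector has the distribution
\begin{equation}
  \label{eq:pix}
  \bar\pi(x) = \pi(\emptyset)\, \Phi(x) \prod_{i=1}^N \rho_i^{x_i},
  \qquad
  \Phi(x) = \sum_{c : |c| = x} \prod_{k=1}^n \frac1{\mu(c_1,\ldots,c_k)}.
\end{equation}

\paragraph{Stability and insensitivity}

We call the queue \emph{stable} if its busy periods have a finite mean.
We can now state the main result, whose proof is in Appendix \ref{app:main}.

\begin{theo}
  \label{theo:main}
  For any $\kappa \ge 0$ and any size distributions $F_1,\ldots,F_N$ with finite means,
  the queue with random priorities is stable if and only if \eqref{eq:stability} holds.
  In this case $\nu$ is stationary and, starting from the empty state, the law of $X_t$ converges to $\nu$ in total variation.
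  In particular, the sequence of classes and the aggregate state have the stationary distributions
  \eqref{eq:pi} and \eqref{eq:pix}, which depend on the traffic only through $\rho_1,\ldots,\rho_N$ and do not depend on $\kappa$.
\end{theo}

The size distributions may have atoms or an infinite variance.
Condition \eqref{eq:stability} is in force in the next three sections.

\section{Average service rates}
\label{sec:average}

\paragraph{Balanced fairness}

Let $e_i$ be the $i$-th unit vector and $A(x) = \{i : x_i > 0\}$.
Splitting the sum in \eqref{eq:pix} according to $c_n$ gives
$\mu(A(x))\, \Phi(x) = \sum_{i \in A(x)} \Phi(x - e_i)$ for $x \ne 0$, with $\Phi(0) = 1$.
This recursion defines balanced fairness in the cluster \cite{SV15,BC17}.
Under that allocation, each class $i \in A(x)$ receives the rate
$$
\phi_i(x) = \frac{\Phi(x - e_i)}{\Phi(x)},
$$
which its jobs share equally, and the stationary distribution is \eqref{eq:pix}.
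Random priorities deliver these rates on average to each individual job, whatever its size and its progress.

\begin{theo}
  \label{theo:average}
  Consider the stationary queue of Theorem \ref{theo:main}, and number its jobs in a uniformly random order.
  Given the classes, the sizes and the residual sizes of all jobs,
  the expected service rate of each class-$i$ job is $\phi_i(x) / x_i$, where $x$ is the aggregate state.
  In particular, the expected total service rate of class $i$ given $x$ is $\phi_i(x)$.
\end{theo}

\begin{proof}
  The function $H$ does not involve the sizes or the residual sizes.
  By \eqref{eq:nu}, the priorities of the $n$ numbered jobs thus have the conditional density $e^{-H} / Z(x)$ on $\R_+^n$.
  Splitting $\R_+^n$ into its $n!$ orderings and using \eqref{eq:H}, we get
  $$
  Z(x) = \int_{\R_+^n} e^{-H}\, da = \Phi(x) \prod_{i=1}^N x_i!.
  $$
  Let $j$ be a class-$i$ job and $\xi$ the set of the other jobs.
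  Since \eqref{eq:density} is a probability density,
  the integral of $r_j(\xi + j)\, e^{-H(\xi + j)}$ over the priority of $j$ equals $e^{-H(\xi)}$.
  Integrating over the other priorities shows that the expected rate of $j$ is
  $Z(x - e_i) / Z(x) = \phi_i(x) / x_i$.
\end{proof}

\paragraph{Performance metrics}

Let $L_i = \sum_x x_i\, \bar\pi(x)$ be the mean number of class-$i$ jobs under balanced fairness.
It is finite, because \eqref{eq:stability} still holds after a small increase of $\rho_i$,
and it can be computed by the recursions of \cite{SV15,BCM17}.

\begin{coro}
  \label{coro:delay}
  In the stationary queue of Theorem \ref{theo:main},
  the mean delay of a class-$i$ job of size $v$ is $\delta_i(v) = v L_i / \rho_i$, for $F_i$-almost every $v$.
\end{coro}

\begin{proof}
  Under $\nu$ and given $c$, the size of each class-$i$ job has the distribution $v F_i(dv) / \sigma_i$.
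  Little's law, applied to the class-$i$ jobs with size in a Borel set $B$, reads
  $$
  \frac{L_i}{\sigma_i} \int_B v\, F_i(dv) = \lambda_i \int_B \delta_i(v)\, F_i(dv).
  $$
  The result follows since $B$ is arbitrary.
\end{proof}

\paragraph{Order Independent queues}

The construction is not specific to compatibility graphs.
An OI rate function is a function $\mu$ of the sequence $c$ that is invariant under permutations,
does not decrease when a job is appended, and vanishes only at the empty sequence.
For such a function, serve position $k$ at rate $r_k(c)$, define $H$ by \eqref{eq:H},
draw the priority of each new job from \eqref{eq:density}, and keep the third rule.

\begin{coro}
  \label{coro:oi}
  Let $\mu$ be an OI rate function for which \eqref{eq:pi} is summable.
  For any $\kappa \ge 0$ and any size distributions with finite means,
  the queue just described is stable, has the stationary distribution $\nu$,
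  and satisfies Theorem \ref{theo:average} with $\Phi$ given by \eqref{eq:pix}.
\end{coro}

\begin{proof}
  By \eqref{eq:H}, $H(\xi)$ is the integral over $t > 0$ of the value of $\mu$ on the jobs of priority above $t$.
  If $j$ has class $i$ and priority $a$, order independence gives $H(\xi + j) - H(\xi) = \int_0^a r(t)\, dt$,
  where $r(t)$ is the rate that $j$ would receive with priority $t$.
  This rate is non-negative, and equal to $\mu(i) > 0$ for large $t$.
  Hence \eqref{eq:density} is a probability density.
  The proofs of Theorem \ref{theo:average} and of the sufficient condition in Theorem \ref{theo:main}
  use only this fact, formula \eqref{eq:H}, the summability of \eqref{eq:pi}
  and the bound $\mu(c) \ge \mu_{\min}$ for $c \ne \emptyset$.
\end{proof}

\section{A local scheduling algorithm}
\label{sec:algo}

\paragraph{Without timers}

For $\kappa = 0$, a job keeps the same priority until it leaves.
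Each server stores its compatible jobs in a list sorted by priority and works on the first one.
The lists are updated at two kinds of events.
\begin{description}
  \item[Arrival.] Each server $s$ assigned to the job returns the number $M_s + E_s / C_s$.
  The job enters the lists of these servers, with the smallest of these numbers as its priority.
  \item[Departure.] The job is deleted from these lists.
\end{description}
No central queue is needed, and the function $\Phi$ is never evaluated.
A server needs to know its own capacity, but not the job sizes, the arrival rates or the rest of the graph.
A job assigned to $d$ servers costs $O(d)$ messages and list operations.
It preempts at most $d$ servers, all at its arrival, and there is no other preemption.

\paragraph{With timers}

Theorem \ref{theo:main} and Corollary \ref{coro:delay} concern the numbers of jobs and the mean delays.
They do not say that the delay \emph{distribution} is that of balanced fairness.
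Indeed, a single server with $\kappa = 0$ applies preemptive LCFS rather than processor sharing.
If a round-robin behavior is preferred, one can take $\kappa > 0$ and, as in \cite{BC17},
give each busy server $s$ an exponential timer of rate $\kappa C_s$.
A job of size $v$ is then interrupted by the timers $\kappa v$ times on average.
A job of priority $a$ at time $t$ can be stored with the timestamp $t - a/\kappa$, which changes only upon interruption,
and each server works on its oldest timestamp.
The only difference with \cite{BC17} is that new jobs are backdated according to \eqref{eq:rule}.

\section{Arrivals at the end of the queue}
\label{sec:tail}

We now turn to the algorithm of \cite{BC17}, in which new jobs and interrupted jobs both join the end of the queue.
If all classes have the same mean size $\sigma$, the mean number of interruptions per job is $m = \kappa \sigma$.

\paragraph{A fixed interruption rate}

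No value of $\kappa$ makes this algorithm insensitive in the sense of Theorem \ref{theo:main}.
Take one server of unit capacity and two classes with exponential sizes, with $\sigma_2 = 1$.
A class-$1$ job finds a class-$2$ job in service with probability $\rho_2$,
and then waits at least until that job completes or is interrupted.
Its mean delay is therefore at least $\rho_2 / (1 + \kappa)$.
With random priorities, it is $\sigma_1 / (1 - \rho_1 - \rho_2)$.
The ratio of the two is unbounded as $\sigma_1 \to 0$ at fixed loads.

\paragraph{Frequent interruptions}

For fixed phase-type distributions, on the other hand, the error in the stationary distribution vanishes as $\kappa$ grows.
Appendix \ref{app:tail} establishes the following bound.

\begin{theo}
  \label{theo:tail}
  Assume that $F_1,\ldots,F_N$ are phase-type and that \eqref{eq:stability} holds.
  There is a constant $K \ge 1$, which depends on the cluster and the traffic but not on $\kappa$,
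  such that the algorithm of \cite{BC17} is stable for all $\kappa > K^2$,
  and the stationary distribution $\pi_\kappa$ of its sequence of classes then satisfies
  $$
  \sum_c \left| \pi_\kappa(c) - \pi(c) \right| \le \frac{K}{\sqrt\kappa}.
  $$
  Consequently, the same bound holds between the distribution of its aggregate state and \eqref{eq:pix}.
\end{theo}

\section{Conclusion}
\label{sec:ccl}

Under Poisson arrivals, sequential servers can reproduce exactly
the stability region, the stationary distribution, the average service rates and the mean delays of balanced fairness,
on any graph of compatibilities and for any size distributions with finite means.
One random priority per job, computed by its own servers, is enough.

Some questions remain open for the original algorithm.
We do not know whether the exponent $1/2$ in Theorem \ref{theo:tail} is optimal,
whether the convergence extends beyond phase-type sizes, or whether stability holds for every $\kappa$.
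For random priorities, a natural next step is to study how $\kappa$ affects the variance and the tail of the delay.

\appendix

\section{Proof of Theorem \ref{theo:main}}
\label{app:main}

Starting from the empty state, let $T \le \infty$ be the end of the first busy period.
It is the sum of an exponential idle period with mean $1/\lambda$ and an independent busy period,
so that stability means $\E T < \infty$.

\paragraph{Necessary condition}

Suppose that $\E T < \infty$ and let $A$ be a non-empty set of classes.
By Wald's identity, the work brought by these classes during $[0,T]$ has mean $\E T \sum_{i \in A} \rho_i$.
All this work is done during the busy period, at a rate of at most $\mu(A)$. Hence
$$
\E T \sum_{i \in A} \rho_i \le \mu(A) \left( \E T - 1/\lambda \right),
$$
which implies \eqref{eq:stability}.

\paragraph{Sufficient condition}

Suppose now that \eqref{eq:stability} holds, so that $\nu$ is a probability distribution.
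We write $\nu(g) = \int g\, d\nu$. The main step is the following identity.

\begin{lemma}
  \label{lem:resolvent}
  For every bounded measurable function $g$ and every $\gamma > 0$,
  $$
  \gamma \int_0^\infty e^{-\gamma t}\, \E_\nu\, g(X_t)\, dt = \nu(g).
  $$
\end{lemma}

\begin{proof}
  Let $u(\xi) = \E_\xi \int_0^\infty e^{-\gamma t} g(X_t)\, dt$.
  This function is bounded, and we must show that $\gamma\, \nu(u) = \nu(g)$.
  Arrivals and interruptions act on $u$ through
  \begin{align*}
    {\cal A}u(\xi) &= \sum_i \lambda_i \int F_i(dv) \int_0^\infty p_i(a \mid \xi)\, u(\xi + (i,v,v,a))\, da, \\
    {\cal I}u(\xi) &= \kappa \sum_{j \in \xi} r_j(\xi)\, u(\xi^j),
  \end{align*}
  where $\xi^j$ is $\xi$ with the priority of $j$ reset to $0$.
  Both functions are $\nu$-integrable, since \eqref{eq:pi} gives $\sum_c \pi(c) \mu(c) = \sum_i \rho_i$.

  \emph{Motion between jumps.}
  Fix a non-empty sequence $c$ and the sizes $v_1,\ldots,v_n$.
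  The other coordinates range over the convex polyhedron
  $$
  D = \{ (y,a) : 0 < y_k < v_k \text{ for all } k, \ a_1 > \cdots > a_n > 0 \}.
  $$
  Between jumps, they move with the constant velocity $\dot y_k = -r_k(c)$, $\dot a_k = \kappa$.
  Since $r_1(c) > 0$, the lines with this direction meet $D$ in bounded segments.
  They are parallel to the faces $a_k = a_{k+1}$.
  They enter $D$ through a face $y_k = v_k$ or $a_n = 0$, and they leave it through a face $y_k = 0$.
  The lines that enter or leave through several faces at once form a null set.

  Let $t \mapsto \xi_t$ be the motion along such a segment.
  Arrivals and interruptions occur at the constant total rate $\lambda + \kappa \mu(c)$.
  With $\zeta = \gamma + \lambda + \kappa \mu(c)$, conditioning on the first jump gives
  $$
  u(\xi_0) = \int_0^t e^{-\zeta s}\, (g + {\cal A}u + {\cal I}u)(\xi_s)\, ds + e^{-\zeta t}\, u(\xi_t).
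  $$
  This holds up to the exit point, where $u$ is evaluated after removing the completed job.
  Thus $u$ is absolutely continuous along the segment, with derivative $\zeta u - g - {\cal A}u - {\cal I}u$.
  By \eqref{eq:H}, the derivative of $w$ is $-\kappa \mu(c)\, w$. Therefore
  $$
  \frac{d}{dt} (wu)(\xi_t) = w(\xi_t) \big[ (\gamma + \lambda) u - g - {\cal A}u - {\cal I}u \big](\xi_t)
  \quad \text{for almost every } t.
  $$
  The bracket vanishes at the empty state, again by conditioning on the first jump.
  We integrate this equality over $D$, segment by segment, using Fubini's theorem.
  We then integrate over the sizes and sum over $c$, to get
  \begin{equation}
    \label{eq:flux}
    (\gamma + \lambda)\, \nu(u) - \nu(g) - \nu({\cal A}u) - \nu({\cal I}u) = J_1 - J_2 - J_3.
  \end{equation}
  Here $J_1$, $J_2$ and $J_3$ are the integrals of $wu$ over the faces $y_k = 0$, $y_k = v_k$ and $a_n = 0$, respectively.
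  Each face carries the Lebesgue measure of the other coordinates,
  multiplied by the speed at which it is crossed: $r_k(c)$ in the first two cases and $\kappa$ in the third.

  \emph{Boundary terms.}
  A state with one distinguished job can be written in a unique way as $\xi + j$.
  Summing over the position of $j$ amounts to letting its priority range over $(0,\infty)$.
  For $j = (i,v,y,a)$, Lemma \ref{lem:density} gives
  \begin{equation}
    \label{eq:local}
    w(\xi + j)\, r_j(\xi + j) = \lambda_i\, p_i(a \mid \xi)\, w(\xi).
  \end{equation}
  Distinguishing the job with $y = 0$, and then the job with $y = v$, we obtain
  \begin{align*}
    J_1 &= \sum_i \lambda_i \int \nu(d\xi) \int F_i(dv) \int_0^\infty p_i(a \mid \xi)\, u(\xi)\, da = \lambda\, \nu(u), \\
    J_2 &= \sum_i \lambda_i \int \nu(d\xi) \int F_i(dv) \int_0^\infty p_i(a \mid \xi)\, u(\xi + (i,v,v,a))\, da = \nu({\cal A}u).
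  \end{align*}
  A job of priority $0$ does not contribute to $H$, so that $w(\xi + (i,v,y,0)) = \lambda_i w(\xi)$ and
  $$
  J_3 = \kappa \sum_i \lambda_i \int \nu(d\xi) \int F_i(dv) \int_0^v u(\xi + (i,v,y,0))\, dy.
  $$
  This is also the value of $\nu({\cal I}u)$: distinguish the interrupted job, apply \eqref{eq:local},
  and integrate out its priority before the interruption.
  The three boundary measures have the finite masses $\lambda$, $\lambda$ and $\kappa \sum_i \rho_i$,
  so all the above sums and integrals converge absolutely.
  Substituting in \eqref{eq:flux} leaves $\gamma\, \nu(u) = \nu(g)$.
\end{proof}

We first apply the lemma to the indicator $g$ of the empty state.
By the strong Markov property,
$$
u(\xi) \le u(\emptyset) = \frac1{(\gamma + \lambda)(1 - \E e^{-\gamma T})}
$$
for every $\xi$. Hence $\pi(\emptyset) \le \gamma\, u(\emptyset)$,
so that $(1 - \E e^{-\gamma T}) / \gamma \le 1 / (\lambda \pi(\emptyset))$.
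Letting $\gamma \to 0$ gives $\E T < \infty$, and the queue is stable.

The process started empty is regenerative, and its cycle length has a density and a finite mean.
The law of such a process converges in total variation \cite[Section VI.1]{A03}.
Its limit $\nu^*$ is stationary by the Markov property. It remains to show that $\nu^* = \nu$.

Let $\tau$ be the hitting time of the empty state and $W(\xi)$ the total residual work in state $\xi$.
If $W(X_t) \le b$ and no job arrives during the next $b / \mu_{\min}$ time units, then the queue empties. Thus
$$
e^{-\lambda b / \mu_{\min}}\, \P_\nu(\tau > t,\ W(X_t) \le b)
\le \P_\nu(t < \tau \le t + b / \mu_{\min}),
$$
and the right-hand side tends to $0$ as $t \to \infty$.
It follows that $\liminf_t \P_\nu(W(X_t) > b) \ge \P_\nu(\tau = \infty)$.
Lemma \ref{lem:resolvent} with $\gamma \to 0$ then gives $\nu(W > b) \ge \P_\nu(\tau = \infty)$ for every $b$,
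so that $\tau$ is $\P_\nu$-almost surely finite.
Consequently, $\E_\nu\, g(X_t) \to \nu^*(g)$ for every bounded measurable $g$.
A last application of Lemma \ref{lem:resolvent} with $\gamma \to 0$ yields $\nu(g) = \nu^*(g)$.
\qed

\section{Proof of Theorem \ref{theo:tail}}
\label{app:tail}

\paragraph{Phases}

Let ${\cal P}$ be the finite set of phases, each of which belongs to one class.
Jobs arrive in phase $h$ at rate $\alpha_h$.
Per unit of work received, a job in phase $h$ moves to another phase $\ell$ of its class at rate $q_{h\ell}$,
and completes at rate $q_{h0}$.
We may assume that each phase is visited with positive probability and leads to completion.
Let $\eta_h > 0$ be the mean work brought to phase $h$ per unit of time.
The $\eta_h$ of class $i$ add up to $\rho_i$, and they satisfy the traffic equations
\begin{equation}
  \label{eq:traffic}
  \alpha_h + \sum_{\ell \in {\cal P}} \eta_\ell\, q_{\ell h} = \eta_h \sum_{\ell \in {\cal P} \cup \{0\}} q_{h\ell},
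  \qquad
  \sum_{h \in {\cal P}} \eta_h\, q_{h0} = \sum_{h \in {\cal P}} \alpha_h = \lambda.
\end{equation}

The sequence $z = (z_1,\ldots,z_n)$ of the phases of the jobs, in queue order, is a Markov chain with bounded rates.
It is irreducible for $\kappa > 0$. Indeed, every state leads to the empty state.
Conversely, $z$ is reached from the empty state by $n$ suitable arrivals,
after which each job in turn is brought to its target phase at the head of the queue and then interrupted.

We define $\mu(z)$ and $r_k(z)$ through the classes of the phases, and we set
$$
\psi(z) = \pi(\emptyset) \prod_{k=1}^n \frac{\eta_{z_k}}{\mu(z_1,\ldots,z_k)}.
$$
This is a probability distribution, under which the sequence of classes has the distribution $\pi$.
For $k = 1,\ldots,n+1$, let $z^{k,h}$ be the sequence obtained by inserting $h$ in position $k$ of $z$.
We write $zh = z^{n+1,h}$ and $z^{k,0} = z$.
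Cancelling the common factors in the definition of $\psi$ gives
\begin{equation}
  \label{eq:insert}
  \psi(zh)\, \mu(zh) = \eta_h\, \psi(z),
  \qquad
  \psi(z^{k,h})\, r_k(z^{k,h}) = \eta_h\, \psi(z)\, \beta_k(z,h),
\end{equation}
where
$$
\beta_k(z,h) = (1 - b_{k-1}) \prod_{t=k}^n b_t,
\qquad
b_t = \frac{\mu(z_1,\ldots,z_t)}{\mu(z_1,\ldots,z_t,h)},
\qquad b_0 = 0.
$$
The numbers $\beta_k(z,h)$ are non-negative and depend on $h$ only through its class.
Their sum over $k$ telescopes to $1$, which is the partial balance property of OI queues \cite{BKK95}.

\paragraph{Flows}

We view each transition as an edge $e$ from a state $e^-$ to a state $e^+$, allowing loops and parallel edges.
Its weight $\omega_e$ is $\psi(e^-)$ times its rate, with the factor $\kappa$ omitted for interruptions.
By \eqref{eq:insert}, the edges are as follows:
\begin{center}
\begin{tabular}{llll}
  Set & Event & Edge & Weight \\ \hline
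  ${\cal E}_0$ & arrival & $z \to zh$ & $\alpha_h\, \psi(z)$ \\
  ${\cal E}_0$ & phase change, or departure if $\ell = 0$ & $z^{k,h} \to z^{k,\ell}$ & $\eta_h\, q_{h\ell}\, \psi(z)\, \beta_k(z,h)$ \\
  ${\cal E}_1$ & interruption & $z^{k,h} \to zh$ & $\eta_h\, \psi(z)\, \beta_k(z,h)$
\end{tabular}
\end{center}
In ${\cal E}_1$, the total weights entering and leaving a state $z$ are both equal to $\psi(z) \mu(z)$.
In ${\cal E}_0$, the total weight entering $z$ is
$$
\psi(z) \Big( \lambda + \mu(z) \frac{\alpha_{z_n}}{\eta_{z_n}}
+ \sum_{k=1}^n r_k(z) \sum_{h \in {\cal P}} \frac{\eta_h\, q_{h z_k}}{\eta_{z_k}} \Big),
$$
where only the first term is present if $z$ is empty.
Since $\mu$ is bounded, there is a constant $\Lambda$, independent of $\kappa$,
such that in each of ${\cal E}_0$ and ${\cal E}_1$
the weights entering and leaving any state $z$ are each at most $\Lambda \psi(z)$.

For a bounded function $f$ and $d \in \{0,1\}$, let
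$$
\Delta_e f = f(e^+) - f(e^-),
\qquad
V_d(f) = \sum_{e \in {\cal E}_d} \omega_e\, |\Delta_e f|.
$$
The distribution $\psi$ is not stationary in general.
The next lemma shows that its defect is controlled by the interruption edges alone.

\begin{lemma}
  \label{lem:defect}
  Let $B = \max_h \alpha_h / \eta_h$. For every bounded function $f$,
  $$
  \sum_{e \in {\cal E}_1} \omega_e\, \Delta_e f = 0
  \quad \text{and} \quad
  \sum_{e \in {\cal E}_0} \omega_e\, \Delta_e f \le B\, V_1(f).
  $$
\end{lemma}

\begin{proof}
  The first sum vanishes because the weights of ${\cal E}_1$ are balanced at each state.
  For the second, let
  $$
  U_h = \sum_z \psi(z) f(zh), \qquad
  G_h = \sum_z \psi(z) \sum_k \beta_k(z,h) f(z^{k,h}), \qquad
  G_0 = \sum_z \psi(z) f(z).
  $$
  Since $\beta_k(z,h)$ is the same for all phases of a class, the second sum equals
  $$
  \sum_h \alpha_h (U_h - G_0) + \sum_h \sum_{\ell \in {\cal P} \cup \{0\}} \eta_h\, q_{h\ell}\, (G_\ell - G_h)
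  = \sum_h \alpha_h (U_h - G_h),
  $$
  where we used \eqref{eq:traffic}.
  Finally, $\sum_h \eta_h |U_h - G_h| \le V_1(f)$ because $\sum_k \beta_k(z,h) = 1$.
\end{proof}

\begin{lemma}
  \label{lem:poincare}
  There is a constant $K_0$, independent of $\kappa$, such that every bounded function $f$ with $\sum_z \psi(z) f(z) = 1$ satisfies
  $$
  \sum_z \psi(z)\, |f(z) - 1| \le K_0\, (V_0(f) + V_1(f)).
  $$
\end{lemma}

\begin{proof}
  Let $\varepsilon$ be the smallest positive number among the $\eta_h$ and the $\eta_h q_{h\ell}$.
  Fix a phase $h$ and a simple path $h = h_0, h_1, \ldots, h_t = 0$ along which the rates $q$ are positive.
  For each $z$ and $k$, consecutive states in the list
  $$
  zh, \ z^{k,h_0}, \ z^{k,h_1}, \ \ldots, \ z^{k,h_t} = z
  $$
  are joined by an edge of weight at least $\varepsilon\, \psi(z)\, \beta_k(z,h)$.
  No edge is used twice as $(z,k)$ varies. By the triangle inequality,
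  $$
  \sum_z \psi(z)\, |f(zh) - f(z)| \le \frac{V_0(f) + V_1(f)}{\varepsilon}.
  $$
  Since $\mu$ is non-decreasing, the concatenation of two sequences satisfies
  $\psi(zz') \le \psi(z) \psi(z') / \pi(\emptyset)$.
  The sequences with prefix $zh$ thus have a total mass of at most
  $\psi(zh) / \pi(\emptyset) \le \eta_h \psi(z) / (\mu_{\min} \pi(\emptyset))$.
  Writing $f - f(\emptyset)$ as a telescoping sum over prefixes, we get
  $$
  \sum_z \psi(z)\, |f(z) - f(\emptyset)|
  \le \sum_h \frac{\eta_h}{\mu_{\min} \pi(\emptyset)} \sum_z \psi(z)\, |f(zh) - f(z)|.
  $$
  The left-hand side is also an upper bound on $|1 - f(\emptyset)|$.
  The lemma follows with $K_0 = 2 \sum_i \rho_i / (\varepsilon \mu_{\min} \pi(\emptyset))$.
\end{proof}

\paragraph{Entropy}

Let $\kappa \ge 1$. Start the chain from $\psi$, and write its law at time $t$ as $\psi f_t$.
By the bounds on the weights, the forward equation for $f_t$ is a linear equation
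with a bounded operator on the space of bounded functions.
Moreover, $f_t \ge e^{-\Lambda (1 + \kappa) t}$, as seen by considering the paths without jumps.
The relative entropy
$$
R(t) = \sum_z \psi(z) f_t(z) \log f_t(z)
$$
can therefore be differentiated term by term. It satisfies $R(0) = 0$, $R(t) \ge 0$ and
$$
R'(t) = \sum_{d \in \{0,1\}} \kappa^d \sum_{e \in {\cal E}_d} \omega_e\, f_t(e^-) \log \frac{f_t(e^+)}{f_t(e^-)}.
$$
For $x, y > 0$, we have $x \log(y/x) \le 2(\sqrt{xy} - x) = (y - x) - (\sqrt y - \sqrt x)^2$.
Also, writing $V_d$ for $V_d(f_t)$, the Cauchy--Schwarz inequality gives
$$
V_d^2
\le \sum_{e \in {\cal E}_d} \omega_e \big( \Delta_e \sqrt{f_t} \big)^2
\sum_{e \in {\cal E}_d} 2\, \omega_e \big( f_t(e^-) + f_t(e^+) \big)
\le 4 \Lambda \sum_{e \in {\cal E}_d} \omega_e \big( \Delta_e \sqrt{f_t} \big)^2.
$$
Combining these two facts with Lemma \ref{lem:defect}, we obtain
$$
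R'(t) \le B V_1 - \frac{V_0^2 + \kappa V_1^2}{4\Lambda}
\le \frac{2 \Lambda B^2}{\kappa} - \frac{V_0^2 + V_1^2}{8\Lambda},
$$
where the last step uses $B V_1 \le 2 \Lambda B^2 / \kappa + \kappa V_1^2 / (8\Lambda)$ and $\kappa \ge 1$.
Since $R$ remains non-negative, we must have
$\liminf_{t \to \infty} (V_0^2 + V_1^2) \le 16 \Lambda^2 B^2 / \kappa$.
By Lemma \ref{lem:poincare},
$$
\liminf_{t \to \infty} \sum_z |\psi(z) f_t(z) - \psi(z)| \le \frac{K}{\sqrt\kappa},
\qquad K = \max(1,\ 6 K_0 \Lambda B).
$$

As the chain is irreducible, $\psi(z) f_t(z)$ has a limit $\psi_\kappa(z)$ for each $z$.
This limit is the stationary distribution if the chain is positive recurrent, and is identically zero otherwise.
Fatou's lemma gives
$$
\sum_z |\psi_\kappa(z) - \psi(z)| \le \frac{K}{\sqrt\kappa}.
$$
For $\kappa > K^2$, the right-hand side is less than $1$, which excludes $\psi_\kappa = 0$.
The chain is then positive recurrent, and the bound of the theorem follows by summing over the phases of each class.
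\qed

\end{document}
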